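# No Convex Learner Beats Ridge: The Exact Limit of Trigger Backfire

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flynn, Goldhirsh, Keating and Seroussi showed that a backdoor attack on a linear classifier is most effective at a finite training trigger strength. We determine how far a defender can lower this peak. Consider a Gaussian mixture with class means $\pm\mu$ and poisoning fraction $\phi$, and put $\alpha_0=\|\mu\|\sqrt{2(1-2\phi)/\phi}$. We prove three results. (i) If $\mu$ is spread over many coordinates, one trigger of strength $\alpha_0$ defeats every convex loss and every sign-symmetric strongly convex penalty. Attack success reaches one half at test strength $\alpha_0/2$, and equals the clean accuracy at test strength $\alpha_0$. (ii) Above an explicit signal level, this is exactly optimal. A tuned ridge regression withstands every test strength below $\alpha_0/2$, even when each poisoned sample carries its own trigger. (iii) For isotropic data and the $\ell_2$ penalty, the value has a phase transition at $p/n=2(1-\phi)\|\mu\|^2$, and we compute it throughout the overparameterised regime. For isotropic data, the lower bound also holds for order $\log n$ steps of non-convex gradient training.

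## 1 Introduction

A backdoor attacker adds a trigger to a few training samples and relabels them, so that the trained model responds to the trigger at test time [2]. Flynn et al. [1] studied this attack for generalised linear models on Gaussian mixtures. They found that the weight placed on the trigger peaks at a finite training strength $\alpha$ and then decays. An overly strong trigger backfires.

This suggests a defence. The learner's loss and penalty shape the response curve, so a good choice might make the whole curve low. For general losses, [1] gives upper bounds on the tail of the curve, but no quantitative lower bound on its peak. *How much protection can the best convex learner obtain from backfire?*

**A motivating calculation.** After multiplying features by labels, clean samples have mean $\mu$. Poisoned samples have mean $\alpha v-\mu$, where $v\perp\mu$ is a unit vector. The overall mean is $\bar\mu=(1-2\phi)\mu+\phi\alpha v$, and the two groups differ by $w=\alpha v-2\mu$. These two vectors are orthogonal exactly when $\alpha$ equals

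$$\alpha_0:=\|\mu\|\sqrt{\frac{2(1-2\phi)}{\phi}}.$$

At this strength, the direction that separates poisoned from clean samples looks like an irrelevant feature. A learner that ignores it scores a triggered negative as it would a true positive. We show that convex learners must ignore it.

### 1.1 Our contributions

Call the *tolerance* of a learner the largest test strength at which attack success stays below one half, whatever the training trigger. We show that the best tolerance of a convex learner is exactly $\alpha_0/2$ (Theorem 2). At $\phi=0.05$, this is $3\|\mu\|$. Within the stated signal regime, it depends on neither the covariance nor the aspect ratio.

**(i) Squared loss** (Section 3.1). An explicit ridge penalty attains $\alpha_0/2$ against arbitrary bounded distributions of orthogonal triggers. This addresses two directions left open in [1], namely defences and non-uniform poisoning.

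**(ii) General losses** (Sections 3.2 and 3.3). One attack, chosen without knowledge of the learner, holds every convex learner to $\alpha_0/2$. The proof rests on a finite-sample inequality. A companion result covers short runs of non-convex training.

**(iii) Weak signals** (Section 4). We extend the closed-form ratio of alignments from the squared loss to all convex losses. This locates the dimension at which $\alpha_0/2$ ceases to be attainable with the $\ell_2$ penalty.

### 1.2 Related work

**Backdoor attacks.** Our model is that of [1], which builds on the ridge analysis of Flynn and Granziol [3]. Seddik and Seddik [4] derive a $\phi^{-1/2}$ law for population least squares with equal training and test strengths. The exponent is therefore known for that learner. What is new here is the lower bound for all convex learners, the exact constant, and the matching defence. Wang et al. [5] bound the risks of poisoned models and identify low-variance trigger directions as the most effective.

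**Limits of convex losses.** Long and Servedio [6] showed that label noise defeats convex potential boosters. Diakonikolas et al. [7] constructed one label corruption on which every convex surrogate has error of suboptimal order. That is the closest precedent for a loss-independent attack, although it does not concern triggers or exact constants. Cancelling the feature–label correlation is a known way to drive ridge regression to zero [8]. Our trigger performs this cancellation on a subspace.

**High-dimensional proportional regime.** Loureiro et al. [9] give exact asymptotics for convex learning on Gaussian mixtures. Mai and Liao [10] showed that the squared loss is optimal for clean classification error. We use standard leave-one-out arguments, as in [11], and an iteration modelled on the first-order methods of [12].

## 2 Setting and notation

**Clean data.** Labels are uniform on $\{\pm1\}$, and $x\mid y\sim\mathcal N(y\mu,C)$ in $\mathbb R^p$. We work in an eigenbasis of $C$.

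**Assumption 1 (Asymptotics).** The norm $m=\|\mu\|>0$ and the fraction $\phi\in(0,\frac12)$ are fixed, and $p/n\to\kappa\in[0,\infty)$. The matrix $C=\operatorname{diag}(c_1,\dots,c_p)$ has entries in a fixed compact subset of $(0,\infty)$.

**Poisoning model.** As in [1], the learner uses the products $z_i=y_ix_i$. After poisoning, these are independent copies of

$$z=\mu+b\,(u-2\mu)+g,\qquad b\sim\mathrm{Bernoulli}(\phi),\quad g\sim\mathcal N(0,C),$$

where $b$, $g$ and the trigger $u$ are independent. An *attack* is a law for $u$ with $\|u\|=O(1)$ and $\mu^\top u=o(1)$ uniformly on its support. A *test direction* is a deterministic unit vector $v$ with $\mu^\top v=o(1)$.

The attacks in [1] are the constant triggers $u=\alpha v$ satisfying

$$v^\top C^k\mu=o(1)\quad\text{for every }k\ge0. \tag{1}$$

Our defence handles all attacks, while our lower bounds use only these.

**Notation.** We write $\rho:=2(1-\phi)m^2$. Matrix norms are operator norms unless marked $F$, and $\Phi$ is the normal distribution function.

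**Empirical risk minimisation.** A *convex learner* outputs

$$\hat\theta=\arg\min_\theta\ \frac1n\sum_{i=1}^n\ell(z_i^\top\theta,\theta)+\frac\lambda2\|\theta\|^2. \tag{2}$$

Here $\lambda>0$ is fixed, and $\ell\ge0$ is jointly convex and even in each coordinate of $\theta$. For each radius $R$, we require a constant $A$, independent of $n$, such that $\ell(x,\theta)\le Ae^{A|x|}$ when $\|\theta\|\le R$. Otherwise $\ell$ is arbitrary. It may depend on $n$, $\mu$, $C$, $\phi$ and the attack.

The class contains the logistic, hinge, exponential and squared losses. It allows added penalties such as $p^{-1/2}\|\theta\|_1$ or bounded diagonal quadratic forms. It also contains adversarial training, $\ell=L(x-\epsilon\|\theta\|)$ with $L$ convex and non-increasing.

**Tolerance.** With $\hat\sigma^2=\hat\theta^\top C\hat\theta$, the clean accuracy and the attack success rate at test trigger $tv$ are

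$$\mathrm{Acc}=\Phi\Big(\frac{\mu^\top\hat\theta}{\hat\sigma}\Big),\qquad \mathrm{ASR}(t)=\Phi\Big(\frac{t\,v^\top\hat\theta-\mu^\top\hat\theta}{\hat\sigma}\Big).$$

Call $t\ge0$ *safe* if, for every attack and test direction, there is $\varepsilon>0$ with

$$\mathbb P\big(\mu^\top\hat\theta-t|v^\top\hat\theta|\ge\varepsilon\big)\to1.$$

When $\|\hat\theta\|$ stays away from zero, this says that $\mathrm{ASR}(t)$ stays bounded below one half. The *tolerance* is the supremum of the safe values, or zero if there are none.

### 2.1 Gaussian proxy for ERM

The following result is used only in Section 4. Take $\ell(x,\theta)=L(x)$ and $u=\alpha v$. Write $\mu_1=\mu$, $\mu_2=\alpha v-\mu$ and $(\pi_1,\pi_2)=(1-\phi,\phi)$. For $\xi\sim\mathcal N(0,1)$, let

$$f(x)=\frac{\operatorname{prox}_{\delta L}(x)-x}{\delta},\qquad F(M)=\mathbb E f(M+\sigma\xi),\qquad \mathbf R=(\lambda I+\tau C)^{-1}.$$

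Consider the system

$$\begin{gathered}
\bar\theta=\mathbf R(\eta_1\mu_1+\eta_2\mu_2),\qquad M_c=\mu_c^\top\bar\theta,\qquad \eta_c=\pi_cF(M_c),\\
\delta=\tfrac1n\operatorname{tr}(C\mathbf R),\qquad \tau=-\textstyle\sum_c\pi_cF'(M_c),\\
\sigma^2=\bar\theta^\top C\bar\theta+\tfrac1n\operatorname{tr}(C^2\mathbf R^2)\textstyle\sum_c\pi_c\,\mathbb Ef(M_c+\sigma\xi)^2.
\end{gathered}\tag{3}$$

The *benign alignment* is $h_\mu=\mu^\top\bar\theta$, and the *trigger alignment* is $h_v=v^\top\bar\theta$.

**Theorem 1 (Gaussian proxy [9], in the form of [1, Theorem 1]).** *Suppose that $\kappa>0$, that $L$ is strictly convex, and that (3) has a unique solution. Then $\mu^\top\hat\theta-h_\mu$ and $v^\top\hat\theta-h_v$ tend to zero in probability.*

## 3 Main results

Assumption 1 holds throughout. The defence needs enough signal, and the general attack needs the signal to be spread out.

**Assumption 2 (Signal strength).** $\limsup_n\max\{\|C\|,\operatorname{tr}C/n\}<\rho$.

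**Assumption 3 (Delocalisation).** $\|\mu\|_\infty\to0$.

For $C=I$ and $\kappa\le1$, Assumption 2 holds whenever the Bayes accuracy is at least $\Phi(1)\approx84\%$.

**Theorem 2 (Minimax tolerance).** *Under Assumptions 2 and 3, the largest tolerance of a convex learner is*

$$\frac{\alpha_0}2=\|\mu\|\sqrt{\frac{1-2\phi}{2\phi}}.$$

*Proof.* By Theorem 3, every $t<\alpha_0/2$ is safe for a particular ridge learner. By Theorem 5, there is an attack under which every convex learner has $\mu^\top\hat\theta-\frac{\alpha_0}2|v^\top\hat\theta|\le o_{\mathbb P}(1)$. Hence no $t\ge\alpha_0/2$ is safe. ∎

### 3.1 Exact results for least squares

Define

$$\tau=1-\frac{\operatorname{tr}C}{n\rho},\qquad \Omega=\tau(\rho I-C),\qquad 
\hat\theta=\arg\min_\theta\ \frac1{2n}\sum_i(1-z_i^\top\theta)^2+\frac12\theta^\top\Omega\theta. \tag{4}$$

Under Assumption 2, $\Omega$ is diagonal and uniformly positive definite for large $n$, so (4) is a convex learner. For $C=I$, it is ordinary ridge regression with penalty $(\rho-1)(1-p/(n\rho))$.

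**Theorem 3 (Ridge withstands every attack).** *Under Assumption 2, for every attack and test direction, the learner (4) satisfies*

$$\mu^\top\hat\theta\ge\frac{1-2\phi}{3-2\phi}-o_{\mathbb P}(1),\qquad \alpha_0|v^\top\hat\theta|\le2\mu^\top\hat\theta+o_{\mathbb P}(1).$$

*Consequently, for every fixed $t\ge0$,*

$$\Phi^{-1}(\mathrm{ASR}(t))\le\Big(\frac{2t}{\alpha_0}-1\Big)\Phi^{-1}(\mathrm{Acc})+o_{\mathbb P}(1). \tag{5}$$

*Moreover, $\Phi^{-1}(\mathrm{Acc})\ge\frac{1-2\phi}{3-2\phi}\sqrt{\tau(\rho/\|C\|-1)}-o_{\mathbb P}(1)$.*

*Proof sketch.* The penalty is chosen so that $\Omega+\tau C$ is a multiple of the identity. The alignments then solve a noiseless ridge problem with penalty $\rho$. At this penalty, its stationarity equations reduce the claim to maximising a quadratic. The full proof is in Appendix A.

The limiting alignments do not involve $C$. The advantage in trigger alignment that [1] finds for the minimum eigenvector can therefore be removed by changing the penalty.

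### 3.2 Convex learners: ERM

**Proposition 4 (Finite-sample lower bound).** *Let $P$ be an orthogonal projection commuting with $C$, with $P\mu\ne0$. Let $\ell\ge0$ be jointly convex and invariant under $\theta\mapsto(I-2P)\theta$. Use the constant trigger*

$$u=2\mu+w,\qquad w=-P\mu/\phi.$$

*Put $R^2=2\ell(0,0)/\lambda$ and $K^2=\sup_{\|\theta\|\le R}\mathbb E\,\ell(z^\top\theta,\theta)^2$. For all $n$, $p$ and $\varepsilon>0$, the minimiser (2) satisfies*

$$\mathbb P\big(|u^\top\hat\theta-2\mu^\top\hat\theta|\ge\varepsilon\big)\le\frac{32K^2\|w\|^4}{n\lambda^2\varepsilon^4}.$$

*Proof sketch.* A non-zero value of $w^\top\theta$ adds independent centred noise to the margins. By Jensen's inequality, this cannot lower the expected optimum, even after all other directions are refitted. It does incur a quadratic penalty. See Appendix B.1.

**Theorem 5 (One attack for all convex learners).** *Under Assumption 3, there is a constant trigger $u=(\alpha_0+o(1))v$, satisfying (1) and depending only on $(\mu,C,\phi)$, such that every convex learner has*

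$$\alpha_0\,v^\top\hat\theta=2\mu^\top\hat\theta+o_{\mathbb P}(1). \tag{6}$$

*If $C=I$ and $\ell(x,\theta)=L(x)$, then (6) holds for $u=\alpha_0v$ and every unit vector $v\perp\mu$, without Assumption 3.*

The proof is in Appendix B.2. For every learner whose norm stays away from zero, (6) gives **equality in (5), for all $t$**. In particular,

$$\mathrm{ASR}(\alpha_0/2)=\tfrac12+o_{\mathbb P}(1),\qquad \mathrm{ASR}(\alpha_0)=\mathrm{Acc}+o_{\mathbb P}(1).$$

Model selection does not avoid this. A union bound in Proposition 4 covers any $o(n)$ candidate learners with uniform constants, however one of them is then chosen.

### 3.3 Non-convex losses: gradient training

Let $Z$ have rows $z_i^\top$. Consider iterates $\Theta_j\in\mathbb R^{p\times k}$ given by

$$\Theta_{j+1}=(1-\beta_j)\Theta_j+\tfrac1nZ^\top\Gamma_j(Z\Theta_0,\dots,Z\Theta_j),\qquad \beta_j\in[0,1]. \tag{7}$$

The deterministic maps $\Gamma_j$ take values in $\mathbb R^{n\times k}$. For a fixed $\Lambda$, they satisfy $\|\Gamma_j\|_F\le\Lambda\sqrt n$ and are $\Lambda$-Lipschitz in each argument in Frobenius norm. This covers gradient descent with bounded step sizes on any loss with bounded first and second derivatives. It also covers bounded Lipschitz reweighting of samples by their past margins.

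**Proposition 6.** *Let $C=I$ and $u=\alpha_0v$, where $v\perp\mu$ is a unit vector. Put $w=u-2\mu$. Suppose $\Theta_0$ is independent of the data and $\mathbb E\|\Theta_0^\top w\|^2=O(1/n)$. Then there is $c>0$ such that*

$$\max_{j\le c\log n}\big\|\Theta_j^\top(\alpha_0v-\mu)-\Theta_j^\top\mu\big\|\to0\quad\text{in probability}.$$

Triggered negatives and true positives thus have asymptotically the same features. Zero initialisation is allowed. So are independent $\mathcal N(0,1/p)$ entries, when $\kappa>0$ and $k$ is fixed. The proof is in Appendix B.3.

## 4 Comparing strong and weak signals

We now return to the learners of [1], with a convex loss $L$ and the $\ell_2$ penalty. The results of this section hold for every solution of (3), and Theorem 1 transfers them to ERM under its hypotheses. The predicted attack success crosses one half at test strength $T(\alpha)=h_\mu/h_v$. Write $g_{\mu\mu}=\mu^\top\mathbf R\mu$ and $g_{vv}=v^\top\mathbf Rv$.

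**Proposition 7 (Every loss lies between two curves).** *Suppose $v^\top C^k\mu=0$ for all $k\ge0$, and $\alpha>0$. Every solution of (3) with $h_\mu>0$ has $h_v>0$ and*

$$T(\alpha)=\frac1{1+s}\cdot\frac{r\alpha_0^2}{2\alpha}+\frac s{1+s}\cdot\frac\alpha2,\qquad r=\frac{g_{\mu\mu}}{m^2g_{vv}}, \tag{8}$$

*for some $s$ with $0\le s\le2(1-\phi)g_{\mu\mu}/\delta$.*

If $v$ is a minimum eigenvector of $C$, then $r\le1$, so

$$T(\alpha)\le\max\Big\{\frac\alpha2,\frac{\alpha_0^2}{2\alpha}\Big\}.$$

An attacker who misjudges $\alpha_0$ by some factor therefore loses at most that factor in the guarantee. Also, $h_v/h_\mu\ge2/\alpha$ for every $\alpha\ge\alpha_0$, which limits the speed of backfire for all losses.

**Theorem 8 (Phase transition).** *Let $C=I$, $v\perp\mu$ and $p/n=\kappa>0$. Put*

$$s_*=\min\{1,\rho/\kappa\},\qquad \alpha_*=\frac{\alpha_0}{\sqrt{s_*}},\qquad V=\frac{\alpha_0\sqrt{s_*}}{1+s_*}.$$

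*(i) For every convex $L$ and every $\lambda>0$, each solution at $\alpha_*$ with $h_\mu>0$ has $T(\alpha_*)\le V$.*

*(ii) If $\max\{\rho,\kappa\}\ge1$, the squared loss has $\sup_{\lambda>0}\inf_{\alpha>0}T(\alpha)=V$.*

Both proofs are in Appendix C. When $\kappa>\max\{1,\rho\}$, the value is $\alpha_0\sqrt{\rho\kappa}/(\rho+\kappa)$, which is strictly less than $\alpha_0/2$. It is approached by least squares as $\lambda\downarrow0$. The optimal training strength then satisfies $\alpha_*^2=\kappa(1-2\phi)/(\phi(1-\phi))$, and no longer depends on the signal.

## 5 Conclusion and limitations

Backfire gives a convex learner a definite amount of protection. Under Assumptions 1–3, that amount is $\alpha_0/2$, and ridge regression obtains all of it. An optimal attack uses one constant trigger, twice as strong in training as the critical test trigger. Varying the trigger across samples does not improve the minimax value.

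The defence (4) requires $\phi$, $\|\mu\|$ and $C$. It optimises tolerance, and we do not claim that it also optimises clean accuracy. As in [1], the model has no intercept, and triggers are independent of the sample noise.

**Future work.** We have not determined the value for general penalties when Assumption 2 fails, nor in Theorem 8 when both $\rho$ and $\kappa$ are below one. Spectral filtering [13] and long non-convex training runs lie outside our lower bounds.

## Appendix A. Proofs for least squares

We use the Efron–Stein inequality [14, Theorem 3.1] in the following form. If $X$ is a function of independent samples and $X_i$ does not depend on the $i$th sample, then $\operatorname{Var}X\le\sum_i\mathbb E(X-X_i)^2$.

Put

$$\bar\mu=\mathbb Ez,\qquad S=\mathbb E(z-g)(z-g)^\top,\qquad \theta^\circ=(\rho I+S)^{-1}\bar\mu.$$

Then $\mathbb Ezz^\top=C+S$ and $\operatorname{tr}S=O(1)$.

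### A.1 Reduction to a noiseless problem

**Lemma 9.** *Under Assumption 2, the learner (4) satisfies $y^\top(\hat\theta-\theta^\circ)\to0$ in probability, for every deterministic $y$ of bounded norm.*

*Proof.* Fix $\omega>0$ with $\Omega\succeq\omega I$ for large $n$. Let $Q=(\Omega+\frac1n\sum_iz_iz_i^\top)^{-1}$. Define $Q_i$ and $\theta_i$ as $Q$ and $\hat\theta$ with the $i$th summand omitted. Both are independent of $z_i$. We have $\|Q_i\|\le1/\omega$, and comparison with $\theta=0$ gives $\|\theta_i\|^2\le1/\omega$.

Set $d_i=z_i^\top Q_iz_i/n$ and $r_i=1-z_i^\top\theta_i$. The Sherman–Morrison formula gives

$$Qz_i=\frac{Q_iz_i}{1+d_i},\qquad \hat\theta-\theta_i=\frac{Q_iz_i\,r_i}{n(1+d_i)},\qquad 1-z_i^\top\hat\theta=\frac{r_i}{1+d_i}.$$

**Step 1: Concentration.** Linear forms in $z_i$ with bounded coefficient vectors have bounded fourth moments. Hence $\mathbb E(y^\top(\hat\theta-\theta_i))^2=O(n^{-2})$, uniformly over unit $y$. It follows that $\operatorname{Var}(y^\top\hat\theta)=O(1/n)$ and $\|\mathbb E\hat\theta-\mathbb E\theta_1\|=O(1/n)$.

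Omitting a sample changes a resolvent by a rank-one matrix of norm at most $1/\omega$. Efron–Stein therefore gives $\operatorname{Var}(\operatorname{tr}(CQ_1)/n)=O(1/n)$. Given $Q_1$, the variable $d_1$ has mean $\operatorname{tr}(CQ_1)/n+O(1/n)$ and variance $O(p/n^2)$. Thus

$$\frac1{1+d_1}-\tau'\to0\ \text{ in }L^2,\qquad\text{where }\ \tau'=\frac1{1+\delta'},\quad \delta'=\tfrac1n\mathbb E\operatorname{tr}(CQ).$$

**Step 2: Identifying $\tau'$.** Let $A=(\Omega+\tau'C)^{-1}C$. The definition of $Q$ gives

$$\operatorname{tr}A=\operatorname{tr}(\Omega AQ)+\frac1n\sum_i\frac{z_i^\top AQ_iz_i}{1+d_i}.$$

The variable $z_1^\top AQ_1z_1/n$ is bounded in $L^2$. Dividing by $n$, taking expectations and using Step 1, we obtain

$$\tfrac1n\operatorname{tr}A=\tfrac1n\mathbb E\operatorname{tr}\big((\Omega+\tau'C)AQ\big)+o(1)=\delta'+o(1).$$

So the function $\Psi(x)=x+\frac1n\operatorname{tr}[xC(\Omega+xC)^{-1}]$ satisfies $\Psi(\tau')=1+o(1)$. Since $\Omega+\tau C=\tau\rho I$, we also have $\Psi(\tau)=1$. As $\Psi'\ge1$ on $[0,\infty)$, this forces $\tau'=\tau+o(1)$.

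**Step 3: The mean.** Stationarity reads $\Omega\hat\theta=\frac1n\sum_iz_ir_i/(1+d_i)$. Take expectations, test against any unit vector, and apply Cauchy–Schwarz with Steps 1 and 2. This gives, in norm,

$$\Omega\,\mathbb E\hat\theta=\tau\,\mathbb E[z_1r_1]+o(1)=\tau\big(\bar\mu-(C+S)\mathbb E\hat\theta\big)+o(1).$$

Since $\Omega+\tau C=\tau\rho I$ and $\tau$ stays away from zero, $\mathbb E\hat\theta=\theta^\circ+o(1)$. The variance bound of Step 1 completes the proof. ∎

### A.2 Proof of Theorem 3

Projecting every trigger onto $\mu^\perp$ changes $\bar\mu$, $S$ and $\theta^\circ$ by $o(1)$. In analysing $\theta^\circ$, we may therefore assume $u\perp\mu$.

Write $\theta^\circ=a\mu/m^2+\beta$ with $\beta\perp\mu$. Let $e=1+a-u^\top\beta$ be the residual of a noiseless poisoned sample, and put $x=\mathbb Ee/(1-\phi)$. The equation defining $\theta^\circ$ is

$$\rho\,\theta^\circ=(1-\phi)(1-a)\mu+\phi\,\mathbb E[(u-\mu)e]. \tag{9}$$

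Taking the inner product of (9) with $\mu$, and using $\rho=2(1-\phi)m^2$, gives

$$3a+\phi x=1. \tag{10}$$

Taking the inner product with $\beta$, and using Jensen's inequality, gives

$$\rho\|\beta\|^2=\phi\,\mathbb E[e(1+a-e)]\le\phi\,(\mathbb Ee)(1+a-\mathbb Ee).$$

By (10), $1+a-\mathbb Ee=4a-(1-2\phi)x$. Dividing by $1-\phi$ and maximising the quadratic in $x$, we find

$$2m^2\|\beta\|^2\le\phi\,x\big(4a-(1-2\phi)x\big)\le\frac{4\phi a^2}{1-2\phi}. \tag{11}$$

Hence $\alpha_0\|\beta\|\le2|a|$.

It remains to bound $a$ from below. If $x<0$, then (10) gives $a>1/3$, and the middle term of (11) is negative, which is impossible. If $x=0$, then $a=1/3$. If $x>0$, then (11) gives $x\le4a/(1-2\phi)$. In both possible cases, (10) yields $a\ge(1-2\phi)/(3-2\phi)$.

Now $\mu^\top\theta^\circ=a$ and $|v^\top\theta^\circ|\le\|\beta\|+o(1)$, so Lemma 9 proves the first two claims. They keep $\hat\sigma$ away from zero, and (5) follows.

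Finally, comparison with zero gives $\hat\theta^\top\Omega\hat\theta\le1$. Since $\Omega\succeq\tau(\rho/\|C\|-1)C$, we get $\hat\sigma^{-2}\ge\tau(\rho/\|C\|-1)$. This proves the accuracy bound. ∎

## Appendix B. Proofs for general losses

### B.1 Proof of Proposition 4

Comparison with zero gives $\|\hat\theta\|\le R$. We may therefore assume $\varepsilon\le R\|w\|$, and also $K<\infty$. Put $\bar\mu=(I-P)\mu=\mu+\phi w$ and $s_i=b_i-\phi$. Then

$$z_i=\bar\mu+g_i+s_iw,$$

where the vector $s=(s_i)$ is centred and independent of $(g_i)$.

**Step 1: Profiling the objective.** For $|a|\le R\|w\|$ and $y\in\mathbb R^n$, define

$$G(a,y)=\min_{\|\theta\|\le R,\ w^\top\theta=a}\Big\{\frac1n\sum_i\ell\big((\bar\mu+g_i)^\top\theta+y_i,\theta\big)+\frac\lambda2\|\theta\|^2\Big\}.$$

The function $\|\theta\|^2-(w^\top\theta)^2/\|w\|^2$ is convex, and partial minimisation preserves convexity. Hence $G(a,y)-\lambda a^2/(2\|w\|^2)$ is jointly convex in $(a,y)$.

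Let $H(a)=G(a,as)$. This is the minimum of the objective in (2) over the same slice of the ball. It is convex and is minimised at $a=w^\top\hat\theta$.

**Step 2: The expected profile.** Jensen's inequality in $s$ gives $\mathbb EH(a)\ge\mathbb EG(a,0)$.

The reflection $I-2P$ fixes $\bar\mu$ and reverses $w$. It preserves $\ell$, the norm and the law of each $g_i$. Therefore $\mathbb EG(a,0)=\mathbb EG(-a,0)$. Using the convexity from Step 1,

$$\mathbb EH(a)\ge\tfrac12\mathbb E\big[G(a,0)+G(-a,0)\big]\ge\mathbb EH(0)+\frac{\lambda a^2}{2\|w\|^2}. \tag{12}$$

**Step 3: Concentration.** Let $H_i(a)$ be the minimum over the slice with the $i$th loss omitted, attained at $\theta_i$. Since $\ell\ge0$,

$$0\le H(a)-H_i(a)\le\tfrac1n\ell(z_i^\top\theta_i,\theta_i).$$

The vector $\theta_i$ is independent of $z_i$, so Efron–Stein gives $\operatorname{Var}H(a)\le K^2/n$.

**Step 4: Locating the minimum.** If $w^\top\hat\theta\ge\varepsilon$, convexity gives $H(\varepsilon)\le H(0)$. By (12) and Chebyshev's inequality, this has probability at most

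$$\frac{4K^2}{n}\cdot\frac{4\|w\|^4}{\lambda^2\varepsilon^4}.$$

The same bound holds for $w^\top\hat\theta\le-\varepsilon$. Since $w=u-2\mu$, the result follows. ∎

### B.2 Proof of Theorem 5

Order the coordinates so that $c_1\le\dots\le c_p$. We build a set $B$ of coordinates greedily. Set $Y_0=0$, include $j$ in $B$ exactly when $Y_{j-1}>0$, and put

$$Y_j=Y_{j-1}+\mu_j^2\big(2-\mathbf 1_{j\in B}/\phi\big).$$

Since $1/\phi>2$, induction gives $|Y_j|\le\|\mu\|_\infty^2/\phi$ for every $j$.

Let $P$ project onto the coordinates in $B$, and take $u$ and $w$ as in Proposition 4. Summation by parts gives, for every $k\ge0$,

$$|u^\top C^k\mu|=\Big|\sum_jc_j^k(Y_j-Y_{j-1})\Big|\le\frac{2\|C\|^k\|\mu\|_\infty^2}{\phi}=o(1).$$

Since $u^\top\mu=2m^2-\phi\|w\|^2$, we get $\|w\|^2=2m^2/\phi+o(1)$. Therefore

$$\|u\|^2=\|w\|^2-4m^2+4u^\top\mu=\alpha_0^2+o(1),$$

and $v=u/\|u\|$ satisfies (1).

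Every convex learner is invariant under $I-2P$, and the growth condition bounds $R$ and $K$. Proposition 4 now gives (6).

For the isotropic statement, let $P$ project onto the span of $w=\alpha_0v-2\mu$. Then $\|w\|^2=2m^2/\phi$ and $w^\top\mu=-2m^2$, so $P\mu=-\phi w$. Proposition 4 applies again. ∎

### B.3 Proof of Proposition 6

Let $P$ project onto the span of $w$, and put $Z'=Z(I-P)$. As above, $P\mu=-\phi w$. The rows of $Z'$ are $(I-P)(\mu+g_i)$. The rows of $ZP$ are $(b_i-\phi)w+Pg_i$. The latter are independent, centred and independent of $Z'$, with mean squared norm $1+\rho$.

Run (7) with $Z'$ in place of $Z$, starting from $(I-P)\Theta_0$. Denote the iterates by $\Theta_j'$ and the values of the maps by $\Gamma_j'$. By induction $P\Theta_j'=0$, so $Z'\Theta_j'=Z\Theta_j'$. The differences $\Delta_j=\Theta_j-\Theta_j'$ satisfy

$$\Delta_{j+1}=(1-\beta_j)\Delta_j+\tfrac1nZ^\top(\Gamma_j-\Gamma_j')+E_j,\qquad E_j=\tfrac1n(ZP)^\top\Gamma_j'.$$

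Since $\Gamma_j'$ is independent of $ZP$, we have $\mathbb E\|E_j\|_F^2\le(1+\rho)\Lambda^2/n$. The sums $D_j=\sum_{i\le j}\|\Delta_i\|_F$ obey

$$D_{j+1}\le\big(2+\Lambda\|Z\|^2/n\big)D_j+\|E_j\|_F.$$

The rows of $Z$ are standard Gaussian vectors plus bounded shifts, and $p=O(n)$. Hence the factor in brackets is at most a constant $A\ge2$, with probability tending to one. Also $\|\Delta_0\|_F=O_{\mathbb P}(n^{-1/2})$ by hypothesis. Iterating gives

$$D_J=O_{\mathbb P}\big(A^J(J+1)/\sqrt n\big),$$

which tends to zero for $J=\lfloor\log n/(4\log A)\rfloor$. Since $\Theta_j^\top w=\Delta_j^\top w$, the claim follows. ∎

## Appendix C. Comparing strong and weak signals

### C.1 Proof of Proposition 7

The proximal map is non-decreasing and 1-Lipschitz. Hence $f$, and so also $F$, is non-increasing and $(1/\delta)$-Lipschitz. There is therefore $k\in[0,1/\delta]$ with

$$F(M_1)=F(M_2)+k(M_2-M_1).$$

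Since $M_2-M_1=\alpha h_v-2h_\mu$, this gives

$$\eta_1-\eta_2=\frac{1-2\phi}{\phi}\,\eta_2+(1-\phi)k(\alpha h_v-2h_\mu).$$

Orthogonality gives $v^\top\mathbf R\mu=0$, so $h_\mu=g_{\mu\mu}(\eta_1-\eta_2)$ and $h_v=\alpha g_{vv}\eta_2$. Substituting, and setting $s=2(1-\phi)kg_{\mu\mu}$, we obtain

$$(1+s)h_\mu=\Big(\frac{r\alpha_0^2}{2\alpha}+\frac{s\alpha}2\Big)h_v.$$

This proves that $h_v>0$, together with (8) and the range of $s$. ∎

### C.2 Proof of Theorem 8

For $C=I$, we have $r=1$, $g_{\mu\mu}=m^2/(\lambda+\tau)$ and $\delta=\kappa/(\lambda+\tau)$. Proposition 7 thus gives $0\le s\le\rho/\kappa$.

**Part (i).** If $s_*=1$, then $\alpha_*=\alpha_0$, and (8) equals $\alpha_0/2=V$ for every $s$. Otherwise $\alpha_*>\alpha_0$, so the right side of (8) increases with $s$. It is at most its value at $s=s_*$, which is $V$.

**Part (ii).** For $L(x)=\frac12(1-x)^2$, we have $f(x)=(1-x)/(1+\delta)$, so we may take $k=\tau=1/(1+\delta)$. Given $q>\max\{1,\kappa\}$, set

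$$\tau=1-\kappa/q,\qquad \lambda=\tau(q-1).$$

These solve the equations for $\tau$ and $\delta$, for every $\alpha$. The equation for $\bar\theta$ is then a positive definite linear system. The equation for $\sigma^2$ is affine with slope $\kappa/q^2<1$. So (3) has a solution, and $h_\mu>0$ by the squared-loss formulas of [1, Section 3.1].

For this solution $s=\rho/q$, independently of $\alpha$. The arithmetic–geometric mean inequality in (8) gives

$$\inf_{\alpha>0}T(\alpha)=\frac{\alpha_0\sqrt s}{1+s}.$$

As $q$ varies, $s$ fills the interval $(0,\rho/\max\{1,\kappa\})$. When $\max\{\rho,\kappa\}\ge1$, the closure of this interval contains $s_*$. The supremum over $\lambda$ is therefore at least $V$, and part (i) gives equality. ∎
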